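\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\ee}{\mathbf{e}}

\title{The lasso path of the multi-terminal shortest path problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one source and one target in a graph with unique shortest paths, least angle regression (LARS) is known to reproduce the bi-directional Dijkstra algorithm. This theorem is extended here to any number $k$ of sources and targets, with no uniqueness assumption. Every lasso solution is shown to contain a forward and a backward Dijkstra forest. For each fixed $k\geq3$, the worst-case number of breakpoints of the solution path on graphs with $n$ vertices is shown to be $\Theta(n^{k-2})$. The lower bound is attained on sparse graphs with a single source and any prescribed demands, where one run of Dijkstra's algorithm solves the underlying problem. Consequently, the absence of crossings is guaranteed only for two terminals, while a linear number of breakpoints is guaranteed exactly when there are at most three.
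\end{abstract}

\section{Introduction}

Shortest paths can be computed by graph search \cite{dijkstra} or by $l_1$-regularized regression, that is, by the lasso \cite{lasso}. A reduction to the lasso was given by Chin et al.\ \cite{chin}. Dong, Taghvaei and Georgiou \cite{dong20} discovered that the two approaches are closely related: the LARS algorithm \cite{efron} grows a shortest path tree from the source and another from the target, never discards an edge, and stops once the trees meet. In particular, the solution path has fewer than $n$ breakpoints on a graph with $n$ vertices. The most recent form of this theorem that we know of is \cite[Theorem~8]{dong25}. Both versions treat one source and one target, and assume that all shortest paths from these two vertices are unique.

Solution paths of related problems can be much longer. A lasso path with $m$ variables can have $(3^m+1)/2$ segments \cite{mairal}, and parametric minimum cost flows can have exponentially many breakpoints \cite{zadeh,disser}. Path-following algorithms are available for piecewise quadratic flows \cite{klimm} and for unbalanced optimal transport \cite{chapel}, with running times that depend on the number of breakpoints. For the lasso on a graph, we are not aware of an earlier bound on this number in terms of the number $k$ of terminals (sources and targets), other than for $k=2$.

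This paper makes two contributions.

(i) We extend the correspondence with Dijkstra's algorithm to all $k$ and all positive weights. The two trees become two Dijkstra forests, whose roots have initial labels that depend on the regularization parameter. For $k=2$ this gives the theorem of \cite{dong20,dong25} in closed form and without the uniqueness assumption.

(ii) Our main result determines the length of the path. For $k\geq3$ and $n\geq2k^2$, the largest possible number of breakpoints on graphs with at most $n$ vertices lies between
\[
(n/k^2)^{k-2}\qquad\text{and}\qquad k^{4k}\,n^{k-2}.
\]
Thus three terminals still give a path of linear length, and each further terminal costs a factor of order $n$. The residual is determined by $k$ numbers subject to one conservation law, which suggests the exponent $k-1$. The saving of one more factor of $n$ is the main step in the upper bound.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:lasso} states the problem. Section~\ref{sec:path} describes the solution path through its residual. The main theorem is stated and proved in Section~\ref{sec:main}, with three lemmas deferred to the Appendix.

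\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and flows}
Let $\calG$ be a connected simple undirected graph with a vertex set $\calV$ of size $n$, with $m$ edges, and with positive weights $w_e$. Let $d(u,v)$ be the shortest path distance, $W=\operatorname{diag}(w_e)$, and $D$ the $n\times m$ incidence matrix for a fixed orientation. A vector $f\in\R^m$ is viewed as a flow, whose net outflow at $v$ is $(Df)_v$. The weights are \emph{generic} if they are linearly independent over $\mathbb Q$. We write $\ee_v$ for a unit vector, $[a]_+=\max(a,0)$, and $y(C)=\sum_{v\in C}y_v$. A maximum over the empty set is $-\infty$.

\subsection{Dijkstra's algorithm with several roots}
Suppose that some vertices $i$, the roots, have initial labels $\ell_i$ with $|\ell_i-\ell_j|\leq d(i,j)$. Dijkstra's algorithm visits the vertices in increasing order of
\[
\ell_v=\min_{i\text{ a root}}\,(\ell_i+d(i,v)),
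\]
and joins each non-root $v$ to a neighbor $u$ with $\ell_v=\ell_u+w_{uv}$. We stop it when all vertices with $\ell_v<0$ have been visited. The resulting forest on these vertices, for any choice of such neighbors, is called a \emph{Dijkstra forest}.

\subsection{Perturbation of polyhedral programs}
We will use the following form of a result of Mangasarian and Meyer \cite{mangasarian}.

\begin{lemma}\label{lem:perturb}
Let $F$ be a maximum of finitely many affine functions, and suppose that its set $X$ of minimizers over a polyhedron $\calK$ is nonempty. There is $\kappa>0$ such that, for every function $P$ with Lipschitz constant less than $\kappa$, the minimizers of $F+P$ over $\calK$ are the minimizers of $P$ over $X$.
\end{lemma}

Indeed, Hoffman's bound \cite{hoffman} gives $F\geq\min_\calK F+\kappa\operatorname{dist}(\cdot,X)$ on $\calK$. Moving a point of $\calK\setminus X$ to its nearest point in $X$ therefore lowers $F+P$ strictly.

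\section{Lasso formulation with several terminals}\label{sec:lasso}

\subsection{The linear program}
For $y\in\R^\calV$, let $S=\{v:y_v>0\}$ be the \emph{sources}, $T=\{v:y_v<0\}$ the \emph{targets}, and $K=S\cup T$ the \emph{terminals}. Put $k=|K|$. We call $y$ \emph{balanced} if $y\neq0$ and $y(\calV)=0$. For balanced $y$, consider
\begin{equation}\label{eq:lp}
\min_{x\in\R^m}\ \|Wx\|_1\quad\text{subject to}\quad Dx=y.
\end{equation}
When $S=\{s\}$, an optimal flow sends the demand $|y_t|$ from $s$ to each target $t$ along shortest paths. This case is solved by one run of Dijkstra's algorithm.

\subsection{The lasso problem}
Following \cite{dong20}, we put $Q=DW^{-1}$ and relax \eqref{eq:lp} to
\begin{equation}\label{eq:lasso}
\min_{\beta\in\R^m}\ \tfrac12\|y-Q\beta\|_2^2+\lambda\|\beta\|_1,\qquad\lambda>0.
\end{equation}
The \emph{active set} of a solution is its support. A \emph{solution path} is a continuous piecewise affine choice of solutions $\beta(\lambda)$. A \emph{crossing} occurs when an edge leaves the active set as $\lambda$ decreases. LARS traces a solution path one affine piece at a time. We measure its length by the number of breakpoints, so that simultaneous events count once.

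The setting of \cite{dong20,dong25} is $y=\ee_s-\ee_t$ together with their Assumption~A1, which requires a unique shortest path from each of $s$ and $t$ to every vertex. We do not make this assumption.

\section{Solution path and potential}\label{sec:path}

In this section $y$ need not be balanced unless we say so.

\subsection{KKT conditions}
Introduce the time $\tau=1/\lambda$, the flow $f=\tau W^{-1}\beta$, and the \emph{potential} $\phi=\tau y-Df$, which is the residual divided by $\lambda$. Note that $\beta$ is affine in $\lambda$ on an interval exactly when $f$ is affine in $\tau$. We refer to $f$ as a solution when $\beta$ is one. Let
\[
\calL=\{\psi\in\R^\calV:\ \psi_u-\psi_v\leq d(u,v)\text{ for all }u,v\}.
\]
Equivalently, $|\psi_u-\psi_v|\leq w_{uv}$ on every edge. For $\psi\in\calL$ we have $\psi^TDf\leq\|Wf\|_1$. We call $f$ \emph{compatible} with $\psi$ if equality holds, that is, if $\psi$ drops by $w_e$ in the direction of the flow on every active edge $e$. The flows compatible with $\psi$ form a polyhedral cone. The KKT condition $Q^T(y-Q\beta)\in\lambda\,\partial\|\beta\|_1$ now reads
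\begin{equation}\label{eq:kkt}
\phi=\tau y-Df\in\calL,\qquad f\text{ is compatible with }\phi.
\end{equation}
It implies $(\tau y-\phi)^T(\psi-\phi)\leq0$ for all $\psi\in\calL$. Hence $\phi=\phi(\tau)$ is the Euclidean projection of $\tau y$ onto $\calL$, as in the usual lasso duality \cite{taylor}. It is unique, it is continuous in $\tau$, and it depends on $\calG$ only through $d$.

An ordered pair $(u,v)$ of distinct vertices is \emph{tight} if $\phi_u-\phi_v=d(u,v)$. Let $\Gamma(\phi)$ be the set of tight pairs, also viewed as an undirected graph on $\calV$. A point $\phi\in\calL$ is the projection of $\tau y$ if and only if
\begin{equation}\label{eq:cone}
\tau y-\phi\in\operatorname{cone}\{\ee_u-\ee_v:(u,v)\in\Gamma(\phi)\}.
\end{equation}

\begin{lemma}\label{lem:structure}
Every solution $f$ is a sum of flows along shortest paths, each running from some $u$ to some $v$ such that $(u,v)$ is tight and
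\begin{equation}\label{eq:ends}
\tau y_u>\phi_u>\phi_v>\tau y_v.
\end{equation}
Moreover, for every vertex $v$,
\begin{equation}\label{eq:formula}
\phi_v=\Big[\max_{s\in S}\big(\phi_s-d(s,v)\big)\Big]_+-\Big[\max_{t\in T}\big(-\phi_t-d(t,v)\big)\Big]_+,
\end{equation}
and the two brackets equal $[\phi_v]_+$ and $[-\phi_v]_+$, respectively.
\end{lemma}

\begin{proof}
The potential decreases strictly along the flow, so the flow is acyclic. It therefore splits into paths from vertices of positive net outflow to vertices of negative net outflow. This gives \eqref{eq:ends}. Such a path has length $\phi_u-\phi_v\leq d(u,v)$, so it is shortest and $(u,v)$ is tight.

Since $\phi\in\calL$, the first maximum in \eqref{eq:formula} is at most $\phi_v$. Suppose $\phi_v>0$. If $v\in S$, the maximum equals $\phi_v$. If $v\notin S$, its net outflow is negative, so one of the paths ends at $v$. By \eqref{eq:ends} that path starts at a source, and again the maximum equals $\phi_v$. The second bracket is symmetric.
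\end{proof}

Maxima of cones as in \eqref{eq:formula} are familiar from sandpile growth models \cite{aronsson}; see \cite{mazon} for such models on graphs.

\subsection{Breakpoints}

\begin{lemma}\label{lem:interval}
The times at which $\Gamma(\phi(\tau))$ equals a given set $\Gamma$ form an interval. On this interval $\phi$ is affine, and each component $C$ of $\Gamma$ satisfies
\begin{equation}\label{eq:balance}
\phi(C)=\tau y(C).
\end{equation}
In its interior, $\phi_v$ has slope $y(C)/|C|$ for $v\in C$. In particular, $\phi$ is piecewise affine, and at most two of its breakpoints have the same tight set.
\end{lemma}

\begin{proof}
The pairs $(\tau,\phi)$ that satisfy $\phi\in\calL$, $\Gamma(\phi)=\Gamma$ and \eqref{eq:cone} form a convex set. This set lies in the graph of a function of $\tau$, which proves the first two claims. Summing \eqref{eq:cone} over $C$ gives \eqref{eq:balance}. The slope follows because potential differences within $C$ are fixed. A breakpoint with tight set $\Gamma$ must be an endpoint of the interval.
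\end{proof}

\begin{definition}
$N(d,y)$ is the number of breakpoints of $\phi$ in $(0,\infty)$.
\end{definition}

\begin{lemma}\label{lem:count}
Let $y$ be balanced.
\begin{enumerate}
\item[(i)] $N(d,y)$ is the least number of breakpoints of a solution path of \eqref{eq:lasso}.
\item[(ii)] For generic weights the solution is unique for every $\lambda$, and its active set is a forest.
\item[(iii)] $N(d',y)\geq N(d,y)$ for every metric $d'$ on $\calV$ sufficiently close to $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every breakpoint of $\phi=\tau y-Df$ is a breakpoint of $f$. Conversely, let $\phi$ be affine on $[\tau_1,\tau_2]$. The tight set is constant on $(\tau_1,\tau_2)$, so \eqref{eq:cone} gives
\[
(\tau y-\phi(\tau))^T(\phi(\sigma)-\phi(\tau))=0
\]
for $\tau,\sigma$ in this open interval, and by continuity in the closed one. Hence any solutions at $\tau_1$ and $\tau_2$ are compatible with every such $\phi(\sigma)$, and their linear interpolation satisfies \eqref{eq:kkt}. Starting from $f(0)=0$, this defines a solution path up to the last breakpoint of $\phi$.

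After that breakpoint $\phi$ is constant, since $\{\psi\in\calL:\psi(\calV)=0\}$ is bounded. The closed cone $\{Dx:x\text{ compatible with }\phi\}$ contains $y-\phi/\tau$ for all large $\tau$. So $y=Dx^*$ for some compatible $x^*$, and we continue $f$ with slope $x^*$.

(ii) Active edges satisfy $|\phi_u-\phi_v|=w_{uv}$. A cycle of edges with this property would give a vanishing signed sum of weights. These edges thus form a forest, on which $Df$ determines $f$.

(iii) If $(1-\epsilon)d\leq d'\leq(1+\epsilon)d$, then $(1-\epsilon)\calL\subseteq\calL'\subseteq(1+\epsilon)\calL$. Hence $\phi'(\tau)\to\phi(\tau)$ for each $\tau$ as $d'\to d$. Enclose the breakpoints of $\phi$ in disjoint intervals, and in each choose three times at which the values of $\phi$ do not fit an affine function. For $d'$ close to $d$ the same is true of $\phi'$, so each interval contains a breakpoint of $\phi'$.
\end{proof}

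\section{Lasso and Dijkstra for $k$ terminals}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $y$ be balanced, with $k$ terminals, and let the weights be arbitrary positive numbers.
\begin{itemize}
\item[(a)] The active set of every solution of \eqref{eq:lasso} contains two Dijkstra forests. One is grown from $S$ with initial labels $-\phi_s$ and spans $\{\phi>0\}$. The other is grown from $T$ with initial labels $\phi_t$ and spans $\{\phi<0\}$. For generic weights there are at most $k$ further active edges.

\item[(b)] Let $k=2$, and fix any shortest path trees rooted at the two terminals. There is a solution path that grows each tree in order of distance from its root, has no crossing, and has its last breakpoint when the trees connect. We have $N(d,y)\leq n-1$. Under Assumption~A1 this is the only solution path.

\item[(c)] If $k\geq3$, then $N(d,y)\leq k^{4k}n^{k-2}$.
\end{itemize}
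The exponent in (c) is optimal:
\begin{itemize}
\item[(d)] Let $k\geq3$ and $n\geq2k^2$, and prescribe $k-1$ positive demands. There is a graph with at most $n$ vertices and at most $2n$ edges, with one source and with $k-1$ targets having these demands, such that
\[
N(d,y)\geq(n/k^2)^{k-2}.
\]
Every solution path on this graph has at least $(n/k^2)^{k-2}-1$ crossings. The bound on $N$ persists under small changes of the weights, and so it is also attained with generic weights.
\end{itemize}
\end{theorem}

\subsection{The Dijkstra forests}

\emph{Proof of (a):} By Lemma~\ref{lem:structure}, the search from $S$ gives negative labels exactly to the vertices with $\phi_v>0$, and these labels are $-\phi_v$. Each such $v\notin S$ has negative net outflow. It thus receives flow on an edge from some $u$ with $\phi_u=\phi_v+w_{uv}$. One such edge for each $v$ gives the first forest. The second is symmetric.

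For generic weights the active set is a forest, and $\phi$ takes distinct values on each of its components. Hence a component with at least one edge consists of $j\geq1$ of the Dijkstra trees and at most one vertex of potential zero, joined by at most $j$ further edges. There are at most $k$ Dijkstra trees in total. \hfill$\square$

\medskip
\emph{Proof of (b):} After scaling, $y=\ee_s-\ee_t$. Define increasing piecewise affine radii $\rho_s(\tau)$ and $\rho_t(\tau)$ by
\begin{equation}\label{eq:radii}
\sum_v[\rho_s-d(s,v)]_+=\sum_v[\rho_t-d(t,v)]_+=\tau,
\end{equation}
and let $\tau^*$ be the time at which $\rho_s+\rho_t=d(s,t)$. For $\tau\leq\tau^*$ the balls $B_s=\{v:d(s,v)<\rho_s\}$ and $B_t=\{v:d(t,v)<\rho_t\}$ are disjoint. Put
\[
\phi_v=[\rho_s-d(s,v)]_+-[\rho_t-d(t,v)]_+.
\]
For $u\in B_s$ and $v\in B_t$ we have $0<\phi_u-\phi_v\leq d(s,t)-d(s,u)-d(v,t)\leq d(u,v)$. For any other two vertices, one of the brackets vanishes at both. Hence $\phi\in\calL$.

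Along the chosen trees, send $\phi_v$ from $s$ to each $v\in B_s\setminus\{s\}$, and send $-\phi_v$ from each $v\in B_t\setminus\{t\}$ to $t$. This flow is compatible with $\phi$, and \eqref{eq:radii} gives $Df=\tau y-\phi$. At time $\tau^*$ the pair $(s,t)$ is tight. For $\tau>\tau^*$ we therefore keep $\phi$ fixed and add $\tau-\tau^*$ units along a shortest path from $s$ to $t$, which may be chosen to follow the trees inside the two balls. Then \eqref{eq:kkt} holds at all times.

No $|f_e|$ ever decreases, so there is no crossing. A breakpoint before $\tau^*$ requires one of the $n-2$ non-terminals to enter a ball, so $N\leq n-1$. Finally, in any solution, each path of Lemma~\ref{lem:structure} starts at $s$ or ends at $t$, by \eqref{eq:ends}. The amount sent to or from each non-terminal $v$ must be $|\phi_v|$, and this determines the amount sent from $s$ to $t$. Under A1 the paths are determined too. \hfill$\square$

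\begin{remark}
On Nicholson's graph, the example of \cite{dong20}, the smallest distances are $0,3,4,6$ from $s$ and $0,2,2,3,4$ from $t$, with $d(s,t)=8$. By \eqref{eq:radii}, vertices enter at $\tau=2,3,5$, and $\tau^*$ solves $(\tau+7)/3+(\tau+7)/4=8$. The breakpoints are $\lambda=1/2,\,1/3,\,1/5,\,7/47$, in agreement with the values computed there.
\end{remark}

\subsection{The upper bound}

Call a metric \emph{generic} if its $\binom n2$ distances are linearly independent over $\mathbb Q$ and all triangle inequalities among distinct points are strict. Every metric is a limit of generic ones: add to each distance a suitable number in $(\epsilon,2\epsilon)$. Every metric is also the distance of a weighted complete graph. By Lemma~\ref{lem:count}(iii), it suffices to prove (c) for generic metrics. For these, and for any $y$, the following hold.
\begin{itemize}
\item[(G1)] $\Gamma(\phi)$ is a forest, and $\phi$ takes distinct values on each of its components.
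\item[(G2)] If $(u,v)$ is tight, then $\phi_u>0$ implies $u\in S$, and $\phi_v<0$ implies $v\in T$.
\end{itemize}
Linear independence gives (G1). For (G2), suppose that $\phi_u>0$ and $u\notin S$. By \eqref{eq:formula} some pair $(s,u)$ is tight, and then $d(s,v)\geq\phi_s-\phi_v=d(s,u)+d(u,v)$, a contradiction. The other case is symmetric.

Call a time \emph{linked} if some pair in $S\times T$ is tight. The next two lemmas are proved in Appendices~A and~B.

\begin{lemma}\label{lem:linked}
For a generic metric and balanced $y$, the number of linked breakpoints is at most
\[
\tfrac12k^2(k+1)^{k+1}(2k^2n)^{k-2}.
\]
\end{lemma}

\begin{lemma}\label{lem:onesign}
For a generic metric and a vector $y\geq0$ with $p\geq1$ positive entries,
\[
N(d,y)\leq n+11\cdot3^p\,p^{2p}(n+1)^{p-1}.
\]
\end{lemma}

\emph{Proof of (c):} We show that the two searches do not interact at a time $\tau$ that is not linked. At such a time no path of Lemma~\ref{lem:structure} runs from a source to a target. If a source had $\phi_s\leq0$, a path would start there, and by \eqref{eq:ends} it would end at a target. So $\phi>0$ on $S$, and likewise $\phi<0$ on $T$.

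Consider a path from $u$ to $v$. If $\phi_u\geq0$, then $u\in S$, so $v\notin T$ and $\phi_v>0$. Thus the two ends of each path are both positive or both negative. The paths with positive ends express $\tau[y]_+-[\phi]_+$ as a nonnegative combination of vectors $\ee_u-\ee_v$ with $(u,v)$ tight for $[\phi]_+\in\calL$. By \eqref{eq:cone}, $[\phi]_+$ is the projection of $\tau[y]_+$. In the same way, $[-\phi]_+$ is the projection of $\tau[-y]_+$.

The times that are not linked form an open set. They therefore contain at most $N(d,[y]_+)+N(d,[-y]_+)$ breakpoints. Lemma~\ref{lem:onesign} applies to both terms with $p\leq k-1$. For $k\geq3$ it bounds their sum by
\[
24\cdot3^{k-1}k^{2k-2}(2n)^{k-2}=2\cdot6^kk^{2k-2}n^{k-2}\leq2k^{4k-2}n^{k-2}.
\]
Since $(k+1)^{k+1}\leq4k^{k+1}$, the bound in Lemma~\ref{lem:linked} is at most $2^{k-1}k^{3k-1}n^{k-2}\leq k^{4k-2}n^{k-2}$. Adding the two bounds proves (c). \hfill$\square$

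\subsection{The lower bound}

We start from a parametric linear program in $r$ variables with many different solutions. Its construction is in Appendix~C.

\begin{lemma}\label{lem:counter}
Let $r,\nu\geq1$ be integers, and let $b\in\R^r$ have positive entries. With the convention $u_0=0$, there is a function
\begin{equation}\label{eq:hinge}
H(u)=\sum_{h\in\calH}\mu_h\,[u_{i_h}-u_{j_h}+c_h]_+,\qquad \mu_h>0,\quad 0\leq i_h<j_h\leq r,
\end{equation}
on $\R^r$ with the following properties. Each pair $i<j$ occurs in at least one and at most $\nu+1$ terms. There are $\nu^r$ distinct points $a\in\R^r$, each of which is the unique minimizer of $H(u)+\theta_a b^Tu$ for some $\theta_a\in\R$.
\end{lemma}

\emph{Proof of (d):} Replacing $y$ by $-y$ only changes the sign of the solutions. We may therefore work with one target $t$ and with sources $0,1,\dots,r$, where $r=k-2$. Write $y_i=b_i>0$ and $y_t=-\bar b$, where $\bar b=b_0+\dots+b_r$. Apply Lemma~\ref{lem:counter} with $b=(b_1,\dots,b_r)$ and $\nu=\lceil n/k^2\rceil$.

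The vertices of the graph are the terminals and the elements of $\calH$. For a large number $\tau_0$, define a reference potential by
\[
\bar\phi_h=\mu_h,\qquad
\bar\phi_0=\frac{\tau_0b_0}2,\qquad
\bar\phi_i=\tau_0b_i-\sum_{h:\,j_h=i}\mu_h\quad(i\geq1),\qquad
\bar\phi_t=\frac{\tau_0b_0}2-\tau_0\bar b.
\]
Its entries sum to zero. Fix $\tau_0$ so large that $\bar\phi_i>\mu_h$ for all sources $i$ and all $h$, and that $\tau_a:=\tau_0-\theta_a>0$ and $\tau_0b_0/2>\theta_a\bar b$ for all $a$. The edges are $(i_h,h)$ and $(j_h,h)$ for $h\in\calH$, and $(0,t)$. For a small $\eta>0$ they have the positive weights
\[
w_{i_hh}=\bar\phi_{i_h}-\mu_h-\eta c_h,\qquad
w_{j_hh}=\bar\phi_{j_h}-\mu_h,\qquad
w_{0t}=\bar\phi_0-\bar\phi_t.
\]
This graph is simple and connected. It has at most $k+(\nu+1)\binom{k-1}2\leq(\nu+1)k^2/2\leq n$ vertices, and $2|\calH|+1\leq2n$ edges.

Write a potential of sum zero as $\bar\phi+\eta\psi$. The constraints of $\calL$ in the listed directions of the edges say exactly that $\psi$ belongs to
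\[
\calK=\{\psi:\ \psi(\calV)=0,\ \ \psi_t\geq\psi_0,\ \ \psi_h\geq\max(\psi_{i_h}+c_h,\psi_{j_h})\text{ for }h\in\calH\}.
\]
This polyhedron does not depend on $\eta$. Let us minimize $(\bar\phi-\tau_ay)^T\psi$ over $\calK$. The coefficients sum to zero, so we may replace the normalization $\psi(\calV)=0$ by $\psi_0=0$. Put $u_i=\psi_i$. The coefficients of $\psi_h$ and $\psi_t$ are $\mu_h>0$ and $\tau_0b_0/2-\theta_a\bar b>0$. For fixed $u$, the unique best choice is thus $\psi_t=0$ and $\psi_h=u_{j_h}+[u_{i_h}-u_{j_h}+c_h]_+$. The objective becomes
\[
H(u)+\sum_{i=1}^r\Big(\bar\phi_i-\tau_ab_i+\sum_{h:\,j_h=i}\mu_h\Big)u_i=H(u)+\theta_ab^Tu.
\]
Hence there is a unique minimizer $\psi^a\in\calK$, and the $\nu^r$ points $\psi^a$ are distinct.

Put $\phi^a=\bar\phi+\eta\psi^a$. For small $\eta$ this potential decreases along every edge in its listed direction. The reverse constraints then hold as well, so $\phi^a\in\calL$. By Lemma~\ref{lem:perturb}, for small $\eta$ and for $\tau$ near $\tau_a$, the point $\psi^a$ is still the unique minimizer of $(\phi^a-\tau y)^T\psi$ over $\calK$. Fix one $\eta$ that works for all $a$. For $\tau$ near $\tau_a$ we obtain
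\begin{equation}\label{eq:strict}
(\tau y-\phi^a)^T(\chi-\phi^a)<0\qquad\text{for all }\chi\in\calL\setminus\{\phi^a\}\text{ with }\chi(\calV)=0.
\end{equation}
Every such $\chi$ is therefore farther from $\tau y$ than $\phi^a$ is. The projection $\phi(\tau)$ has sum zero, so $\phi(\tau)=\phi^a$ near $\tau_a$.

Thus $\phi$ is constant on $\nu^r$ intervals, with a different value on each. Since $\phi(\tau)=\tau y$ for small $\tau$, each maximal interval of constancy begins at a breakpoint. This gives $N(d,y)\geq\nu^r$, and Lemma~\ref{lem:count}(iii) extends the bound to nearby weights.

Finally, let $f$ and $f'$ be solutions at $\tau_a$ and $\tau_{a'}$, with $a\neq a'$. Both flow only in the listed directions. If every active edge of $f$ were active in $f'$, then $f$ would be compatible with both $\phi^a$ and $\phi^{a'}$. This would give $(Df)^T(\phi^{a'}-\phi^a)=0$, contrary to \eqref{eq:strict}. So a crossing occurs between any two consecutive times $\tau_a$. \hfill$\square$

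\section{Conclusion}

The features of the two-terminal theorem extend to different degrees. The Dijkstra forests are present for every $k$, the linear bound on the number of breakpoints holds exactly for $k\leq3$, and crossings can be unavoidable as soon as $k\geq3$. The order $n^{k-2}$ is a worst case over all graphs and all choices of $k$ terminals. We have not determined the exponent when the numbers of sources and targets are prescribed and both exceed one, nor the best dependence of the constant on $k$.

\appendix

\subsection{Proof of Lemma~\ref{lem:linked}}

For $z\in\R^K$ define $\Phi(z)\in\R^\calV$ as follows. For $i\in K$ put $\Phi_i(z)=z_i$. For $v\notin K$, let $\Phi_v(z)$ be the right side of \eqref{eq:formula} with $z$ in place of the terminal potentials. Let $\Sigma(z)=\sum_v\Phi_v(z)$. Each $\Phi_v$ is nondecreasing, so $\Sigma$ is strictly increasing in every coordinate. The restriction $z(\tau)$ of $\phi(\tau)$ to $K$ satisfies $\Phi(z(\tau))=\phi(\tau)$ and $\Sigma(z(\tau))=0$.

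Consider the arrangement of the hyperplanes
\begin{equation}\label{eq:arr}
z_i=\pm d(i,v),\qquad z_i-z_j=\pm d(i,v)\pm d(j,v),
\end{equation}
for distinct $i,j\in K$, all $v\in\calV$, and all choices of signs. There are at most $2k^2n$ of them. A \emph{face} is a class of points with the same sign relative to every hyperplane. The map $\Phi$ is affine on the closure of each face.

The face containing $z(\tau)$ determines $\Gamma(\phi(\tau))$. Indeed, by Lemma~\ref{lem:structure} each $\phi_v$ equals $0$ or $z_j\pm d(j,v)$ for some $j\in K$, by a formula that depends only on the face. By (G2), every tight pair contains a terminal $i$. The equation $z_i-\phi_v=\pm d(i,v)$ then either appears in \eqref{eq:arr} or does not involve $z$. By Lemma~\ref{lem:interval}, each face accounts for at most two breakpoints.

Fix $(s,t)\in S\times T$. The hyperplane $z_s-z_t=d(s,t)$ belongs to the arrangement. Let $F$ be a face that lies in it and meets $\{\Sigma=0\}$. The hyperplanes $z_i=0$ belong to the arrangement too, so the polyhedron $\overline F\cap\{\Sigma=0\}$ lies in an orthant and has a vertex $z^\circ$. The hyperplanes \eqref{eq:arr} through $z^\circ$ have rank at least $k-1$. Hence $z^\circ$ lies on a line cut out by $z_s-z_t=d(s,t)$ and $k-2$ further hyperplanes.

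The direction $\zeta$ of such a line is determined by equations of the forms $\zeta_i=0$ and $\zeta_i=\zeta_j$, so it can be taken in $\{0,1\}^K$. Thus $\Sigma$ is strictly increasing along the line and vanishes at most once on it. There are therefore at most $(2k^2n)^{k-2}$ possible points $z^\circ$.

A face with $z^\circ$ in its closure is determined by the ordering, with ties, of the $k+1$ numbers $0$ and $z_i-z_i^\circ$, where $z$ is any point of the face. So each $z^\circ$ arises from at most $(k+1)^{k+1}$ faces. The lemma follows because $|S||T|\leq k^2/4$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:onesign}}

Here $T=\emptyset$ and $|S|=p$. Put $L=p^{2p}(n+1)^{p-1}$. For $z\in\R^S$ and $u\in\calV$, let
\[
g_u(z)=\max_{s\in S}\,(z_s-d(s,u)),
\]
let $M_u(z)$ be the set of maximizers, and let $U(z)=\{u:g_u(z)>0\}$. The \emph{pattern} of $z$ consists of $U(z)$ and the sets $M_u(z)$ for $u\in U(z)$. Counting all patterns would only give a bound of order $n^p$. We will instead charge repeated breakpoints to patterns that nearly satisfy a linear equation.

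\medskip
\emph{Step 1: Counting patterns.} Fix an order on $S$. Assign each $u\in U(z)$ to the first element $\alpha(u)$ of $M_u(z)$, and let $m_s$ be the number of vertices assigned to $s$. We claim that
\begin{equation}\label{eq:types}
\text{at most $p^{2p}$ patterns have a given vector $(m_s)_{s\in S}$.}
\end{equation}
This is a variant of the fact that a maximal cell of a tropical hyperplane arrangement is determined by its coarse type \cite[Theorem~2.9]{djs}. We include a proof.

Add an index $0$, placed first in the order, with $z_0=0$ and $d(0,u)=0$. Put $\alpha(u)=0$ for $u\notin U(z)$. Then $\alpha(u)$ is always the first maximizer of $z_i-d(i,u)$ over $S\cup\{0\}$. After a small change of the $z_i$ that favors earlier indices, it is the only maximizer. Summing over $u$ shows that $\alpha$ is the unique minimizer of $\sum_ud(\alpha(u),u)$ among assignments with the same numbers $m_s$. So these numbers determine $\alpha$, and with it $U(z)$.

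For distinct $i,j\in S$ with $m_i>0$, put $\gamma_{ij}=\max_{u:\alpha(u)=i}(d(i,u)-d(j,u))$. Then $z_i-z_j\geq\gamma_{ij}$. If $\alpha(u)=i$, then $j\in M_u(z)$ exactly when $z_i-z_j=\gamma_{ij}$ and $u$ attains this maximum. The pattern is therefore determined by $\alpha$ and the set of pairs with $z_i-z_j=\gamma_{ij}$. A spanning forest of this set fixes its components and all differences $z_i-z_j$ within them, and hence determines the set. Such a forest is a list of at most $p-1$ ordered pairs. This proves \eqref{eq:types}.

\medskip
\emph{Step 2: Entry times.} Let $z(\tau)$ be the restriction of $\phi(\tau)$ to $S$. By Lemma~\ref{lem:interval}, each of its coordinates increases strictly from $0$. By \eqref{eq:formula}, $\phi_u(\tau)=[g_u(z(\tau))]_+$. In particular, $s\in U(z(\tau))$ and $s\in M_s(z(\tau))$ for all $s\in S$ and $\tau>0$.

Each $g_u(z(\tau))$ increases strictly. So the sets $U(z(\tau))$ grow with $\tau$, and there are at most $n$ times at which some $g_u$ vanishes. Breakpoints at other times are called \emph{inner}. By (G2), the tight pairs at an inner breakpoint are exactly the pairs $(s,u)$ with $u\in U$ and $s\in M_u\setminus\{u\}$. Hence at most two inner breakpoints have the same pattern.

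\medskip
\emph{Step 3: Labels.} Let $\tau$ be an inner breakpoint, with tight forest $\Gamma$. By continuity, the tight sets just before and just after $\tau$ are contained in $\Gamma$. By Lemma~\ref{lem:interval}, one of them, say $\Gamma'$, omits a pair $e=(i,v)\in\Gamma$. Deleting $e$ splits its tree into vertex sets $A\ni i$ and $B\ni v$, both contained in $U$. They are unions of components of $\Gamma'$, so \eqref{eq:balance} and continuity give
\begin{equation}\label{eq:two}
\phi(A)=\tau y(I),\qquad\phi(B)=\tau y(J),\qquad\text{where }I=A\cap S,\ J=B\cap S.
\end{equation}
The sets $I$ and $J$ are disjoint, and they are nonempty because $\phi>0$ on $U$. Make one such choice at each inner breakpoint, and call $(I,J)$ its \emph{label}. There are at most $3^p$ labels.

For a fixed label and any $z$, define
\[
A(z)=\{u\in U(z):M_u(z)\subseteq I\},\qquad B(z)=\{u\in U(z):M_u(z)\cap J\neq\emptyset\}.
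\]
At the breakpoint we have $A=A(z(\tau))$ and $B=B(z(\tau))$. For $u\in U\setminus\{v\}$ this holds because $M_u\cup\{u\}$ lies in one component of $\Gamma-e$. For $u=v$ it suffices to check that $M_v$ meets $J$. If $v$ is a source, then $v\in M_v\cap J$. Otherwise $B\neq\{v\}$, so $v$ has a neighbor in $B$, and this neighbor belongs to $M_v\cap J$.

It remains to show that at most $11L$ inner breakpoints have a given label $(I,J)$.

\medskip
\emph{Step 4: Regions.} The \emph{region} of $z$ is the convex set
\[
R(z)=\{z'\in\R^S:\ M_u(z')=M_u(z)\text{ for all }u\in U(z)\}.
\]
It is determined by the pattern of $z$. Since the sets $U(z(\tau))$ are nested, any two regions $R(z(\tau))$ are nested or disjoint. Each of them is a union of \emph{atoms}, an atom being a class of points with the same $M_u$ for all $u\in\calV$.

Adding a large constant to all coordinates preserves every $M_u$ and makes $U=\calV$. Atoms thus correspond to patterns with $\sum_sm_s=n$, and by \eqref{eq:types} there are at most $L$ of them. A family of nonempty subsets of an $L$-element set, any two of which are nested or disjoint, has fewer than $2L$ members. So fewer than $2L$ distinct regions occur along the path.

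Group the breakpoints with label $(I,J)$ by their region, regarded as a subset of $\R^S$. Two consecutive members of a group form a \emph{gap}. There are fewer than $2L$ groups, so it suffices to bound the number of gaps by $9L$.

\medskip
\emph{Step 5: A mean value argument.} Let $\tau<\tau'$ be a gap with region $R$. Put $z=z(\tau)$, $z'=z(\tau')$ and $z^\xi=(1-\xi)z+\xi z'$ for $\xi\in[0,1]$. This segment need not follow the solution path, but it lies in $R$. Since $z\leq z^\xi\leq z'$, we have
\begin{equation}\label{eq:sandwich}
U(z)\subseteq U(z^\xi)\subseteq U(z'),\qquad\text{and hence}\qquad R=R(z')\subseteq R(z^\xi)\subseteq R(z)=R.
\end{equation}
The sets $M_u$ with $u\in U(z')$ are constant on $R$. Therefore $A(z^\xi)=A(z')\cap U(z^\xi)$, and likewise for $B$. By \eqref{eq:two} at $\tau$ and at $\tau'$, the continuous function
\[
q(\xi)=y(J)\sum_{u\in A(z')}[g_u(z^\xi)]_+-y(I)\sum_{u\in B(z')}[g_u(z^\xi)]_+
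\]
vanishes at $\xi=0$ and at $\xi=1$.

The set $A(z')\cup B(z')$ is a component of the tight forest at $\tau'$. For each pair $(s,u)$ of that forest we have $g_s(z^\xi)=z^\xi_s$ and $g_u(z^\xi)=z^\xi_s-d(s,u)$. So the functions $g_u(z^\xi)$ appearing in $q$ are affine in $\xi$, with a common slope $\delta>0$. By (G1) they are pairwise distinct, so they cross zero one at a time. Away from these points, $q'(\xi)=\delta\,\Delta(z^\xi)$, where
\[
\Delta(z)=y(J)\,|A(z)|-y(I)\,|B(z)|.
\]
Thus $\Delta(z^\xi)$ is a step function with integral zero, whose jumps have size $y(I)$ or $y(J)$. Some point $z^*$ of the segment must then satisfy
\begin{equation}\label{eq:near}
|\Delta(z^*)|\leq\max\{y(I),y(J)\}.
\end{equation}
We charge the gap to the pattern of $z^*$.

\medskip
\emph{Step 6: Counting the charges.} In Step~1, order $S$ with $J$ first and $I$ last. Then $\Delta=y(J)\,m(I)-y(I)\,m(J)$. One coefficient of this linear form in $(m_s)$ has absolute value $\max\{y(I),y(J)\}$. Once the other $p-1$ coordinates are fixed, \eqref{eq:near} leaves at most three values for the corresponding coordinate. By \eqref{eq:types}, at most $3L$ patterns are charged.

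By \eqref{eq:sandwich}, a charged pattern determines the region, and hence the group. Let $U_1\subseteq U_2\subseteq\cdots$ be the sets $U$ at the successive breakpoints of that group. Suppose that its $i$th and $j$th gaps, with $i<j$, are charged to the same pattern. Then \eqref{eq:sandwich} gives $U_{i+1}=\dots=U_j$. These $j-i$ breakpoints have the same set $U$ and the same region, and thus the same pattern. By Step~2, $j-i\leq2$. Each pattern is therefore charged at most three times, and there are at most $9L$ gaps. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:counter}}

The construction is recursive, in the spirit of the examples in \cite{zadeh,mairal}. Here each step splits one variable into two and multiplies the count by $\nu$. We prove the following statement by induction on $r$, for all positive $b$:
\begin{quote}
There is a function \eqref{eq:hinge} with the stated numbers of terms, and there are $\nu^r$ distinct points $a$, such that each segment $[a,\,a+\ell\ee_r]$, where $\ell=\nu^{1-r}$, is the set of minimizers of $H(u)+\theta b^Tu$ for some $\theta$.
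\end{quote}
This implies the lemma. Indeed, $b_r>0$, so by Lemma~\ref{lem:perturb} a small increase of $\theta$ makes $a$ the only minimizer.

For $r=1$, take $H(u)=\sum_{j=0}^{\nu}[j-u_1]_+$. For $j=0,\dots,\nu-1$ and $\theta=(\nu-j)/b_1$, the set of minimizers is $[j,j+1]$.

Now let $b\in\R^{r+1}$, and let $H$ be given by the induction hypothesis for $b'=(b_1,\dots,b_{r-1},b_r+b_{r+1})$. For $u\in\R^{r+1}$, write $u'=(u_1,\dots,u_{r-1},u_r)$ and $u''=(u_1,\dots,u_{r-1},u_{r+1})$. With $\omega=b_r/(b_r+b_{r+1})$, define
\[
\bar H(u)=\omega H(u')+(1-\omega)H(u''),\qquad
P(u)=\sum_{i=1}^{\nu}\Big[u_r-u_{r+1}+\frac{i\ell}{\nu}\Big]_+.
\]
The new function is $\bar H+\epsilon P$, for a small $\epsilon>0$. The two copies of a term of $H$ with $j_h<r$ merge into one. A term with pair $(i,r)$ gives one term with pair $(i,r)$ and one with pair $(i,r+1)$. The function $P$ supplies $\nu$ terms with pair $(r,r+1)$. So the new function has the required form.

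Fix one of the old points $a$ and its parameter $\theta$. Since $b^Tu=\omega\,b'^Tu'+(1-\omega)\,b'^Tu''$, a point minimizes $\bar H+\theta b^Tu$ exactly when both $u'$ and $u''$ lie on the old segment. The set of minimizers is thus the square
\[
X=\{(a_1,\dots,a_{r-1})\}\times[a_r,a_r+\ell]^2.
\]
For $j=0,\dots,\nu-1$, put $\sigma_j=(\nu-j)/b_{r+1}$. By Lemma~\ref{lem:perturb}, for small $\epsilon$ the minimizers of $\bar H+\epsilon P+(\theta+\epsilon\sigma_j)b^Tu$ are the minimizers of $P+\sigma_jb^Tu$ over $X$. One $\epsilon$ works for all of the finitely many pairs $(a,j)$.

Put $\delta=u_{r+1}-u_r$. On $X$, and up to a constant, $P+\sigma_jb^Tu$ equals
\[
\Big(\sum_{i=1}^\nu\Big[\frac{i\ell}\nu-\delta\Big]_++(\nu-j)\delta\Big)+\sigma_j(b_r+b_{r+1})\,u_r.
\]
The term in parentheses is smallest exactly for $\delta\in[j\ell/\nu,(j+1)\ell/\nu]$ if $j\geq1$, and for $\delta\leq\ell/\nu$ if $j=0$. The last term is smallest exactly for $u_r=a_r$, which forces $\delta\geq0$ on $X$. Both minima can be attained together. The set of minimizers is therefore the segment of length $\ell/\nu$ in direction $\ee_{r+1}$ that starts at
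\[
(a_1,\dots,a_r,\ a_r+j\ell/\nu).
\]
These $\nu^{r+1}$ starting points are distinct, which completes the induction. \hfill$\square$

\end{document}
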